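# The Vertex Separator Polytope Without a Size Bound: Trees and Block Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and de Souza found several classes of inequalities for the vertex separator polytope. All of them follow from the requirement that both shores of a separator be nonempty, and none from the bound on the size of the shores. We ask what else this requirement implies, that is, what the facets are when there is no size bound. For trees we give a complete linear description. It consists of the obvious constraints and two exponential classes, both separable in linear time. One class unifies the four asymmetric dominator classes of Balas and de Souza. The other extends their connected dominator inequalities, and we determine which of its members define facets. For block graphs without a universal vertex we give a complete description with integer coefficients and right hand sides of order $n^2$, and this order is needed. In contrast, there are chordal graphs of bounded degree, with blocks of at most eight vertices, whose polytopes require exponentially large coefficients.

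## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n$ vertices. We call $(A,B)$ a *pair* if $A$ and $B$ are disjoint subsets of $V$ with no edge between them. The pair is *proper* if both of its *shores* $A,B$ are nonempty. Its incidence vector is $(x,y)=(\chi^A,\chi^B)$. The vertex separator polytope $P(G,b)$ of Balas and de Souza [4] is the convex hull of the incidence vectors of the proper pairs with $|A|,|B|\le b$. (They write $u_1,u_2$ for $x,y$.)

The inequalities of [4] are built on *dominators*, i.e. dominating sets. A connected dominator $S$ gives $x(S)+y(S)\le |S|-1$. In an exceptional case this is replaced by an inequality that weights the two shores in the ratio $p:p-1$. Any dominator gives $x(S)\le |S|-1$, which is then generalized in three ways.

None of these inequalities owes its validity to the size bound. Moreover, the convex hull of all pairs, proper or not, is defined by a totally unimodular system. So these classes all come from the two conditions $A\ne\emptyset$ and $B\ne\emptyset$, and it is natural to ask for the full list of inequalities that the two conditions generate. A shore of a proper pair has at most $n-2$ vertices, so we are asking for the facets of
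$$P(G):=P(G,n-2).$$

Our results are as follows.

* For trees we describe $P(G)$ by explicit inequalities (Theorem 5.1). They can be separated in linear time, and the formulation of [4] with $b=n-2$ has Chvátal rank at most 2.
* For block graphs without a universal vertex we describe $P(G)$ by integer inequalities with entries at most $6n^2$ in absolute value (Theorem 6.1). Here every positive rational ratio between the weights of the two shores occurs in some facet.
* For chordal graphs of maximum degree at most 9, the coefficients can be $2^{\Omega(n)}$ and the Chvátal rank can be $\Omega(n/\log n)$ (Theorem 7.1).

The inequalities of [4] are used computationally in [9], and further ones appear in [10]. See [1] for recent work on a related polytope. As far as we know, $P(G)$ had not been described even for paths. Optimizing over $P(G)$ is easy, and a compact extended formulation follows from [3] by fixing one vertex in each shore. The difficulty lies in the original variables, as it does for cut dominants [7].

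Removing vertices from a well understood polytope is studied in general in [2]. The closest result known to us is the description of the nonempty subgraph polytope by spanning forests in [8]. It deals with one nonemptiness condition, and the counting of components in our Section 3 is of the same kind. Most of our work concerns the interaction of two such conditions.

We write $N(v)$ for the set of neighbors of $v$, $N[X]$ for the set of vertices in $X$ or adjacent to $X$, and $W(X):=V\setminus N[X]$. As usual, $t^+=\max\{t,0\}$ and $\alpha(X)=\sum_{v\in X}\alpha_v$. A *block graph* is a connected graph whose blocks are all cliques; we identify blocks with their vertex sets. Given $S\subseteq V$, a vertex $w\notin S$ is *pendent* at $v$ if $N(w)\cap S=\{v\}$. The *mirror image* of an inequality or statement is obtained by exchanging the shores. A 0-1 matrix whose bipartite row-column graph is a forest is totally unimodular, since each subdeterminant has at most one nonzero term.

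Section 2 sorts the facets of $P(G)$ into one-sided and two-sided ones. Sections 3 and 4 treat these two kinds for block graphs. Sections 5 and 6 give the complete descriptions, and Section 7 gives the exponential example.

## 2 The Excesses of a Facet

Pairs are the stable sets of a bipartite graph on two copies of $V$. Hence their convex hull $Q(G)$ is defined by
$$x,y\ge 0,\qquad x_v+y_w\le 1\quad (v\in V,\ w\in N[v]). \tag{2.1}$$

From now on we assume that $G$ has diameter at least 3. For a block graph this means that no vertex is universal, and for a tree that it is not a star. Stars are treated after Theorem 5.1. The next fact is a case of [4, Lemma 3.1].

**Lemma 2.1.** *$P(G)$ is full dimensional.*

*Proof.* Take $w,w'$ with $N[w]\cap N[w']=\emptyset$. Any vertex $v$ lies outside one of these sets, say $N[w]$. Choose $v'\in N[w']\setminus\{v\}$. The pairs $(\{v,v'\},\{w\})$ and $(\{v'\},\{w\})$ differ only in $x_v$, and their mirror images differ only in $y_v$. □

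Consider a valid inequality for $P(G)$,
$$\alpha x+\beta y\le r. \tag{2.2}$$
Its *excesses* are
$$\lambda:=\alpha^+(V)-r,\qquad \mu:=\beta^+(V)-r.$$
They are the largest amounts by which a pair with $B=\emptyset$, respectively $A=\emptyset$, violates (2.2). A facet with $\lambda,\mu\le0$ is valid for $Q(G)$, and so appears in (2.1). We call a facet *one-sided* if exactly one excess is positive, and *two-sided* if both are.

A proper pair that satisfies (2.2) at equality is *tight*. If $(A,B)$ is tight and $A$ contains a vertex $v$ with $\alpha_v<0$, then $A=\{v\}$. Also, $A$ contains every $v\notin N[B]$ with $\alpha_v>0$. We use these facts and their mirror images freely.

**Lemma 2.2.** *Let (2.2) define a facet.*

*(a) If $\alpha_v>\max\{r,0\}$, then (2.2) is a multiple of $x_v-y(W(v))\le 0$.*

*(b) If $\alpha_v>0$, then $\beta_w\ge0$ for at least two vertices $w\in N[v]$.*

*(c) If $e:=\max\{\lambda,\mu\}>0$, then $r$ and all coefficients are at most $2ne$ in absolute value.*

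*Proof.* (a) For $w\in W(v)$ we have $\beta_w\le r-\alpha_v<0$. So if a tight pair has $v\in A$, then $B$ is a single vertex of $W(v)$. Conversely, if $B$ meets $W(v)$, then $B$ is a single vertex and $v\in A$. Thus the facet lies in the hyperplane $x_v=y(W(v))$.

(b) Otherwise every tight pair has $|B\cap N[v]|\le1$, and $v\in A$ exactly when this intersection is empty. The facet then lies in the hyperplane $x_v+y(N[v])=1$. Hence $\beta$ is positive on all of $N[v]$, a contradiction.

(c) The maximum of $\alpha x+\beta y$ over $Q(G)$ is $r+e$. By duality, $r+e-\alpha x-\beta y=\sum_i\theta_i s_i(x,y)$, where $\theta_i\geq 0$ and the $s_i$ are the slacks of at most $2n$ constraints (2.1). The facet is none of these constraints, so each $s_i$ equals 1 at some tight pair. Hence $\theta_i\le e$, and the bound follows. □

The next proposition explains the role of connected dominators. It shows that the support of a two-sided facet with nonnegative coefficients is always a connected dominator.

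**Proposition 2.3.** *Let (2.2) define a two-sided facet.*

*(a) If $r\le0$, the facet is $x(V\setminus X)+y(V\setminus Y)\ge1$, where $(X,Y)$ is maximal subject to $Y\subseteq N[v]$ for all $v\in X$.*

*(b) If $r>0$, the set $S:=\{v:\alpha_v>0\text{ or }\beta_v>0\}$ is connected, $|S|\ge2$, and*
$$\beta_w\le\alpha^+(N[w])-\lambda,\qquad \alpha_w\le\beta^+(N[w])-\mu\qquad(w\in V). \tag{2.3}$$

*Proof.* The inequality in Lemma 2.2(a) has $\mu=0$. So all coefficients of (2.2) are at most $\max\{r,0\}$.

(a) Here $\alpha,\beta\le0$ and $r=-\lambda<0$. Scale so that $r=-1$. Validity says precisely that $-\alpha_v-\beta_w\ge1$ whenever $w\notin N[v]$, i.e. that $(-\alpha,-\beta)$ is a fractional vertex cover of a bipartite graph. Such a vector dominates a convex combination of minimal vertex covers. Each of these gives a valid inequality of the stated form, so the facet is one of them.

(b) Since $\alpha^+(V)>r\ge\alpha_v$ for all $v$, we have $|S|\ge2$. Let $A$ be the set of vertices of $W(w)$ on which $\alpha$ is positive. If $A\ne\emptyset$, the pair $(A,\{w\})$ gives the first inequality of (2.3). If $A=\emptyset$, that inequality reads $\beta_w\le r$, which we know. The second inequality is its mirror image.

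By (2.3), every component of $G[S]$ contains a vertex with $\alpha_v>0$ and a vertex with $\beta_v>0$. Suppose $S$ splits into nonempty parts $S',S''$ with no edge between them. Then $\alpha^+(S')+\beta^+(S'')\le r$ and $\alpha^+(S'')+\beta^+(S')\le r$. Adding gives $\lambda+\mu\le0$, a contradiction. □

## 3 The One-Sided Facets

Let $G$ be a block graph and let $S\subseteq V$ be arbitrary. In each block $K$ with $|K\cap S|\ge2$ choose a vertex $\rho(K)\in K$. Let $d_S(v)$ be the number of blocks that contain $v$ and meet $S$. Consider the inequality
$$x(S)+\sum_{K:\,|K\cap S|\ge2}(|K\cap S|-1)\,y_{\rho(K)}+\sum_{v\notin S}(d_S(v)-1)\,y_v\ \le\ |S|-1. \tag{3.1}$$
For $S=\emptyset$ it reads $y(V)\ge1$.

**Proposition 3.1.** *Every pair with $B\neq\emptyset$ satisfies (3.1).*

*Proof.* Let $\mathcal K$ be the set of blocks that meet $B$, and let $k(v)$ be the number of them that contain $v$. These blocks form a graph with vertex set $N[B]$. Its number of components is
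$$\nu(B)=|N[B]|-\sum_{K\in\mathcal K}(|K|-1)=|S\cap N[B]|-\sum_{K\in\mathcal K}(|K\cap S|-1)-\sum_{v\in N[B]\setminus S}(k(v)-1).$$
For $v\in B\setminus S$, the difference $k(v)-d_S(v)$ counts the blocks at $v$ that miss $S$. Therefore the slack of (3.1) equals
$$\begin{aligned}(\nu(B)-1)&+|S\setminus(A\cup N[B])|+\sum_{v\in N[B]\setminus(S\cup B)}(k(v)-1)\\&+\sum_{K\in\mathcal K,\ K\cap S=\emptyset}(|K\cap B|-1)+\sum_{K\in\mathcal K,\ |K\cap S|\ge2,\ \rho(K)\notin B}(|K\cap S|-1).\end{aligned} \tag{3.2}$$
All five terms are nonnegative. □

**Theorem 3.2.** *If $G$ is a block graph, every one-sided facet of $P(G)$ is defined by an inequality (3.1) or its mirror image.*

*Proof.* Following the method of Lovász [11], we find an inequality (3.1) that holds at equality for all tight pairs.

We may assume $\lambda=1$ and $\mu\le0$. Then (2.2) holds for all pairs with $B\ne\emptyset$. Put $\omega:=\alpha^+$ and $f(B):=\omega(N[B])-\beta(B)$. Maximizing over $A$ shows that $f(B)\ge1$ for $B\ne\emptyset$. Call $B$ *critical* if $f(B)=1$. In a tight pair, $B$ is critical and $A\cup N[B]$ contains the support of $\omega$. For all $B,B'$ we have
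$$f(B)+f(B')=f(B\cup B')+f(B\cap B')+\omega\big((N[B]\cap N[B'])\setminus N[B\cap B']\big). \tag{3.3}$$

Choose $S$ such that

* $S$ contains every $v$ with $\omega_v\ge1$ and no $v$ with $\omega_v=0$;
* for each block $K$, $|K\cap S|\ge1$ if $\omega(K)\ge1$, and $|K\cap S|\le1$ if $\omega(K)\le1$.

Such a set exists, because $(\min\{\omega_v,1\})_{v\in V}$ is a fractional solution and the block-vertex incidence matrix is totally unimodular. The second term of (3.2) now vanishes at tight pairs.

Let $B$ be critical. By (3.3), every partition of $B$ into nonempty sets $B_1,B_2$ has $\omega(N[B_1]\cap N[B_2])\ge1$. This has three consequences.

* We have $\nu(B)=1$.
* If $v\notin B$ and $k(v)\ge2$, split $B$ along the components of $G-v$, so that $N[B_1]\cap N[B_2]=\{v\}$. Then $\omega_v\ge1$, so $v\in S$.
* If $|K\cap B|\ge2$, split $B$ along the components left by deleting the edges of $K$, so that $N[B_1]\cap N[B_2]=K$. Then $\omega(K)\ge1$, so $K$ meets $S$.

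Thus the first, third and fourth terms vanish.

It remains to choose $\rho$. Let $|K\cap S|\ge2$, so that $\omega(K)>1$. Let $B,B'$ be critical sets that meet $K$. If they were disjoint, (3.3) would give $2\ge1+\omega(K)$. So they intersect, and (3.3) shows that $B\cap B'$ is critical and $K\cap S\subseteq N[B\cap B']$. If $B\cap B'$ missed $K$, two vertices of $K\cap S$ would lie in different components counted by $\nu(B\cap B')$, which equals 1.

Hence the critical sets that meet $K$ are closed under intersection. Choose $\rho(K)\in K$ common to all of them. Then the fifth term vanishes too. □

## 4 The Two-Sided Facets

For the moment let $G$ be arbitrary, and let $G[S]$ be a block graph with $|S|\ge2$.

**Definition 1.** *A* balanced weighting *of $S$ is a triple $(\alpha,\beta,r)$, where $\alpha,\beta\ge0$ vanish outside $S$, the excesses $\lambda=\alpha(S)-r$ and $\mu=\beta(S)-r$ are positive, and*
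$$\alpha(A)+\beta(B)\le r\quad\text{for all } v\in S \text{ and all proper pairs with }A\cup B=S\setminus\{v\}. \tag{4.1}$$

Only the articulation points of $G[S]$ contribute to (4.1). The inequality of the weighting is
$$\alpha x+\beta y-\sum_{w\notin S}\big(\mu-\beta(N(w))\big)^+x_w-\sum_{w\notin S}\big(\lambda-\alpha(N(w))\big)^+y_w\ \le\ r. \tag{4.2}$$

**Proposition 4.1.** *The inequality (4.2) is valid for $P(G)$.*

*Proof.* Color each block of $G[S]$ red or blue. A vertex of $S$ is red or blue if all its blocks have that color, and *mixed* otherwise. The value of the coloring is the $\alpha$-weight of the red vertices plus the $\beta$-weight of the blue ones. We claim that a coloring using both colors has value at most $r$.

We use induction on the number of mixed vertices. If there is just one, the claim is (4.1). Otherwise, choose a mixed vertex $v$ and a block $K\ni v$ such that the component $H$ of $G[S]-v$ containing $K\setminus\{v\}$ has a mixed vertex. Form two new colorings. In the first, all blocks that meet $H$ receive the color of $K$. In the second, all the other blocks do. Each has fewer mixed vertices than the original, and at least one. Vertex by vertex, the sum of their values equals the original value plus the value of the constant coloring with the color of $K$. The latter exceeds $r$, and the claim follows.

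Now let $(A,B)$ be proper. If both shores meet $S$, color red exactly the blocks that meet $A$, and apply the claim. If $B\cap S=\emptyset$, take $w\in B$. The left side of (4.2) is at most
$$\alpha(S)-\alpha(N(w))-\big(\lambda-\alpha(N(w))\big)^+\le r.$$
The case $A\cap S=\emptyset$ is symmetric. □

**Theorem 4.2.** *If $G$ is a block graph, every two-sided facet of $P(G)$ is defined by one of the following: $x(V)\ge1$; $y(V)\ge1$; an inequality*
$$x(V\setminus K)+y(V\setminus K)\ge1\qquad(K\text{ a block}); \tag{4.3}$$
*or the inequality (4.2) of a balanced weighting with $r>0$ and $\alpha_v+\beta_v>0$ for all $v\in S$.*

*Proof.* Let the facet be (2.2). Suppose first that $r\le0$, and take $X,Y$ from Proposition 2.3(a). If $X=\emptyset$ we get $x(V)\ge1$. If $X=\{v\}$ we get the sum of $x(V)\ge1$ and $y(W(v))\ge x_v$, which is not a facet. By symmetry we may assume $|X|,|Y|\ge2$. Nonadjacent vertices of a block graph have at most one common neighbor, so $X\cup Y$ is a clique. By maximality, $X=Y$ is a block.

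Now let $r>0$, and take $S$ from Proposition 2.3(b). We check (4.1) for $(\alpha^+,\beta^+,r)$. As $G$ is a block graph, distinct components of $G[S]-v$ lie in distinct components of $G-v$. Each of these components of $G-v$ contains a vertex of $S$. By Lemma 2.2(b) and its mirror image, it therefore contains both a vertex where $\alpha\ge0$ and a vertex where $\beta\ge0$.

Given $(A,B)$ as in (4.1), enlarge both shores to the corresponding unions of components of $G-v$. Then discard from each shore the vertices whose coefficient for that shore is negative. The result is still a proper pair, so $\alpha^+(A)+\beta^+(B)\le r$.

Thus $(\alpha^+,\beta^+,r)$ is balanced. By (2.3), its inequality (4.2) has coefficients at least as large as those of the facet. Hence the two coincide. □

We next decide when (4.2) defines a facet. Given a balanced weighting, let $\Sigma$ be the following homogeneous system in unknowns $(\alpha',\beta',r')$, with $\alpha',\beta'$ vanishing outside $S$. We write $\lambda'=\alpha'(S)-r'$ and $\mu'=\beta'(S)-r'$.

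(i) $\alpha'_v=0$ if $\alpha_v=0$, and $\beta'_v=0$ if $\beta_v=0$.

(ii) $\alpha'(A)+\beta'(B)=r'$ whenever (4.1) holds at equality.

(iii) For $w\notin S$: $\alpha'(N(w))=\lambda'$ if $\alpha(N(w))=\lambda$, and $\beta'(N(w))=\mu'$ if $\beta(N(w))=\mu$.

**Proposition 4.3.** *If (4.2) defines a facet, then every solution of $\Sigma$ is a multiple of $(\alpha,\beta,r)$. The converse holds if $r>0$ and both the following condition and its mirror image are satisfied:*

$(*)$ *there are two tight pairs with $\alpha(A)>0$ whose sets $N[B]$ are disjoint.*

*Proof. Necessity.* Add a small multiple of a solution to $(\alpha,\beta,r)$, and also subtract it. By (i) and (ii) this gives two balanced weightings. By (iii), the average of their inequalities is (4.2). So both are multiples of (4.2).

*Sufficiency.* Let $\bar\alpha x+\bar\beta y=r'$ hold at all tight pairs, and let $\alpha',\beta'$ be the restrictions of $\bar\alpha,\bar\beta$ to $S$. Suppose $x_v$ has coefficient 0 in (4.2). Take a pair from $(*)$ with $v\notin N[B]$. Both $(A\cup\{v\},B)$ and $(A\setminus\{v\},B)$ are tight, so $\bar\alpha_v=0$. The same holds for $y_v$. This gives (i), and (ii) is immediate.

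If $w\notin S$ and $\alpha(N(w))\le\lambda$, the pair $(S\setminus N(w),\{w\})$ is proper because $r>0$, and it is tight. Hence $\bar\beta_w=\alpha'(N(w))-\lambda'$. Together with its mirror image and the previous paragraph, this gives (iii). It also shows that $(\alpha',\beta',r')$ determines the whole equation, which is therefore a multiple of (4.2). □

The system $\Sigma$ is easier to solve in other coordinates. For a block $K$ of $G[S]$ and $v\in K$, let $\varphi_{vK}$ be the total of $\alpha-\beta$ over the component of $G[S]-v$ that contains $K\setminus\{v\}$. Then
$$\sum_{v\in K}\varphi_{vK}=(|K|-1)(\lambda-\mu), \tag{4.4}$$
$$\beta_v=\alpha_v+\sum_{K\ni v}\varphi_{vK}-(\lambda-\mu). \tag{4.5}$$
By (4.5), the linear map $(\alpha,\beta,r)\mapsto(\lambda,\mu,\varphi,\alpha)$ is injective. The solution space of (4.4) has dimension $2|S|+1$, so it is the image of this map.

For a set $D$ of blocks of $G[S]$ at $v$, put
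$$g_v(D):=\alpha_v+\sum_{K\in D}\varphi_{vK}.$$
Call $D$ *trivial* if it contains none or all of the blocks at $v$. Condition (4.1) says that $g_v(D)\ge\lambda$ for every nontrivial $D$; here $D$ consists of the blocks leading into $B$. For the two trivial sets, $g_v(D)-\lambda$ equals $\alpha_v-\lambda$ and $\beta_v-\mu$.

Call $D$ *active* if $g_v(D)=\lambda$ and, in addition, $D$ is nontrivial or some vertex is pendent at $v$.

**Lemma 4.4.** *Let $G$ be a block graph, and suppose that $r>0$ or that $G$ is a tree. Then $\Sigma$ is equivalent to (i) together with the equations $g'_v(D)=\lambda'$ for all $v\in S$ and all active $D$.*

*Proof.* For $w\notin S$, the set $N(w)\cap S$ is empty, a single vertex, or a block $K$ of $G[S]$. We must show that (iii) is redundant in the last case, which does not arise in a tree. If $K=S$, then $\alpha(K)=r+\lambda\neq\lambda$. Otherwise, color only $K$ blue in the proof of Proposition 4.1. This shows that $\alpha(K)\ge\lambda$ for every balanced weighting. Small multiples of a solution of (i) and (ii) can be both added to and subtracted from our weighting. So if $\alpha(K)=\lambda$, that solution has $\alpha'(K)=\lambda'$. The same applies to $\beta$. □

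## 5 The Polytope of a Tree

Let $G$ be a tree. The inequality (3.1) becomes
$$x(S)+\sum_{e\in E(S)}y_{\rho(e)}+\sum_{v\notin S}\big(|N(v)\cap S|-1\big)y_v\ \le\ |S|-1, \tag{5.1}$$
where $E(S)$ is the edge set of $G[S]$ and $\rho(e)$ is either end of $e$. On a tree, each inequality of [4, Sections 6–9] is of this form or is dominated by one of this form. The first generalization there supplies terms of the first sum. The second and third supply the positive and negative terms of the second sum.

For the other class, let $S$ be a connected set with $|S|\ge2$, and let $I,J\subseteq S$ be disjoint stable sets. The remaining vertices of $S$ are *neutral*. Define the set of arcs
$$F:=\{(v,v): v\text{ neutral}\}\ \cup\ \{(v,w): vw\in E(S),\ v\in I\text{ or }w\in J\},$$
and consider
$$\sum_{(v,w)\in F}(x_v+y_w)-x\big(W(S\setminus I)\big)-y\big(W(S\setminus J)\big)\ \le\ |F|-1. \tag{5.2}$$
If $I=J=\emptyset$ and $S$ is a dominator, this is $x(S)+y(S)\le|S|-1$.

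We identify the blocks of $G[S]$ at $v$ with the neighbors of $v$ in $S$. Then (4.4) reads $\varphi_{vw}+\varphi_{wv}=\lambda-\mu$. Let $\alpha$ and $\beta$ be the outdegree and indegree in $F$, and let $r=|F|-1$. Then $\lambda=\mu=1$. Also, $\varphi_{vw}$ is $1$ if $(w,v)\in F$, is $-1$ if $(v,w)\in F$, and is $0$ otherwise. Hence
$$g_v(D)=\begin{cases}|D| & v\in J,\\ |(N(v)\cap S)\setminus D| & v\in I,\\ 1+|D\cap I|+|(N(v)\cap J)\setminus D| & v\text{ neutral.}\end{cases} \tag{5.3}$$
So this weighting is balanced. Its inequality is (5.2), which is therefore valid.

**Theorem 5.1.** *If $G$ is a tree, then $P(G)$ is defined by (2.1), the inequalities (4.3) for the edges of $G$, the inequalities (5.1) and their mirror images, and the inequalities (5.2).*

*Proof.* The inequalities (4.3) are valid because a proper pair cannot lie inside a clique. By Theorems 3.2 and 4.2, it remains to consider a facet given by a balanced weighting $(\alpha,\beta,r)$ with $\alpha+\beta>0$ on $S$. We construct a solution of its system $\Sigma$ that has the form (5.2).

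If $v$ is not a leaf of $G[S]$, adding $g_v(D)\ge\lambda$ for two complementary nontrivial sets gives $\alpha_v+\beta_v\ge\lambda+\mu$. Call $v\in S$ *weak* if $\alpha_v\beta_v=0$, $\alpha_v<\lambda$ and $\beta_v<\mu$. Thus weak vertices are leaves of $G[S]$. Among the other vertices of $S$, let $I$ consist of those with $\beta_v=0$ and $J$ of those with $\alpha_v=0$. Call the rest neutral. For every edge $vw$ of $G[S]$ we claim that
$$v\in J\ \Rightarrow\ \varphi_{vw}\ge\lambda,\ \ \varphi_{wv}\le-\mu;\qquad\quad v\in I\ \Rightarrow\ \varphi_{vw}\le-\mu,\ \ \varphi_{wv}\ge\lambda. \tag{5.4}$$
Indeed, let $v\in J$. If $v$ is not a leaf, then $\varphi_{vw}=g_v(\{w\})\ge\lambda$. If it is a leaf, then $\beta_v\ge\mu$, and (4.5) gives the same bound. The rest follows from (4.4) and symmetry.

By (5.4), $I$ and $J$ are stable. If $w$ is weak and $v$ is its neighbor in $S$, then $\varphi_{vw}=\alpha_w-\beta_w$ lies strictly between $-\mu$ and $\lambda$. So $v\notin I\cup J$.

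Form $F$ from $I$, $J$ and the neutral vertices as above. Let $\alpha',\beta'$ be its outdegrees and indegrees, and let $r'=|F|-1$. Then $\alpha'$ and $\beta'$ vanish at weak vertices, $\lambda'=\mu'=1$, and $g'_v$ is given by (5.3) at the other vertices. The equations (i) hold. Now let $g_v(D)=\lambda$. We show that $g'_v(D)=1$.

The vertex $v$ is not weak, since at a weak vertex both possible values of $g_v$ are below $\lambda$. If $v\in J$, then (5.4) forces $|D|=1$, as required. The case $v\in I$ is symmetric.

Let $v$ be neutral, so that $\alpha_v,\beta_v>0$. Then $g_v>0$ on all proper subsets of $N(v)\cap S$, and $g_v>\lambda-\mu$ on all nonempty subsets. A vertex $w\in D\cap I$ would give $g_v(D\setminus\{w\})\le0$ by (5.4). A neighbor $w\in J\setminus D$ would give $g_v(D\cup\{w\})\le\lambda-\mu$. So neither exists, and $g'_v(D)=1$.

By Lemma 4.4 and Proposition 4.3, $(\alpha,\beta,r)$ is a positive multiple of $(\alpha',\beta',r')$. In particular there are no weak vertices, and the facet is (5.2). □

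The theorem also holds for a star with center $c$ and $n\ge3$. There (5.1) with $S=\{c\}$ and its mirror image give $x_c=y_c=0$. What remains of (2.1), together with $x(V)\ge1$ and $y(V)\ge1$, is a transportation system, whose vertices are proper pairs.

We now determine the facets in the class (5.2). Call a vertex set *pure* if it is contained in $I$ or contained in $J$. A *link* is a neutral vertex of degree 2 in $G$ whose two neighbors are neutral. A *thread* is a maximal path of neutral vertices, with at least one edge, whose inner vertices are links. An end $v$ of a thread, with neighbor $w$ on the thread, is *firm* if $N(v)\setminus\{w\}$ is not pure.

**Theorem 5.2.** *Let $G$ be a tree other than a star. The inequality (5.2) defines a facet of $P(G)$ if and only if*

*(a) every leaf of $G$ that lies in $S$ belongs to $I\cup J$, and so does its neighbor;*

*(b) no neutral vertex $v$ has $N(v)$ pure;*

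*(c) every thread has a firm end;*

*(d) some thread with an odd number of edges has two firm ends.*

*Proof.* We solve $\Sigma$ vertex by vertex, using Lemma 4.4 and (5.3).

At $v\in J$ the equations say $\alpha'_v=0$ and, unless $v$ is a leaf of $G$, $\varphi'_{vw}=\lambda'$ for all $w\in N(v)\cap S$. At $v\in I$ they say $\beta'_v=0$ and, with the same exception, $\varphi'_{vw}=-\mu'$. On an edge between $I$ and $J$ these two prescriptions agree.

At a neutral vertex $v$, we have $g_v(D)=1$ exactly when $D$ contains $N(v)\cap J$ and avoids $I$. No such set is active if $v$ is a leaf of $G$ or $N(v)$ is pure, and then $\alpha'_v$ is free. Otherwise some set is active, and its equation determines $\alpha'_v$. The differences of the equations at $v$ involve only the variables $\varphi'_{vw}$ with $w$ neutral. There are three cases.

* If $v$ is a link with neighbors $w,w'$, the differences say $\varphi'_{vw}=\varphi'_{vw'}$.
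* If $N(v)\setminus\{w\}$ is pure, at most one set is active, and there is no condition.
* Otherwise, either a vertex is pendent at $v$, or $N(v)\setminus\{w\}$ splits into two nonempty parts, one avoiding $I$ and the other avoiding $J$. In both cases two active sets differ only in $w$, so $\varphi'_{vw}=0$.

Along a thread $v_0,\dots,v_k$, the values $\varphi'_{v_iv_{i+1}}$ therefore alternate between a parameter $s=\varphi'_{v_0v_1}$ and $\lambda'-\mu'-s$. If $v_0$ is firm, then $s=0$. If $v_k$ is firm, then $s=0$ for even $k$, and $s=\lambda'-\mu'$ for odd $k$.

These are all the equations. Conditions (a)–(c) say exactly that $\lambda'$ and $\mu'$ determine the other unknowns. Condition (d) forces $\lambda'=\mu'$, and without it there is no relation between them. So the solutions form a line if and only if (a)–(d) hold. Necessity follows from Proposition 4.3.

For sufficiency, (d) gives $r>0$, and we verify $(*)$. Let $v$ be an end of the thread in (d), with neighbor $w$ on it, and take an active set $D$ at $v$ with $w\notin D$. Let $B$ be the union of the components of $G[S]-v$ that meet $D$, or a single vertex pendent at $v$ if $D=\emptyset$. Then $(S\setminus(B\cup\{v\}),B)$ is tight, and its first shore contains $w$, which has $\alpha_w>0$. The set $N[B]$ lies on $v$'s side of the edge $vw$. So the two ends of the thread give $(*)$. Its mirror image follows by exchanging $I$ and $J$. □

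The pairs used in the sufficiency proof have shores of size at most $|S|$. So these inequalities also define facets of $P(G,b)$ for every $b\ge|S|$.

**Example.** Let $G$ be a path, $S$ its set of inner vertices, and $I=J=\emptyset$. There is one thread, and we get a facet exactly when $|S|$ is even, in agreement with [4, Theorem 5.8].

Now let $G$ be the path $1,2,3$ with a leaf $i'$ attached to each $i$. The choice $S=\{1,2,3\}$, $I=\{3\}$, $J=\emptyset$ gives the facet
$$x_1+x_2+x_3+y_1+2y_2-x_{3'}\le2,$$
which belongs to none of the classes in [4]. On a longer path $S$ with attached leaves, every choice of $I,J$ that leaves two adjacent vertices neutral gives a facet.

Let $R(G)$ be the linear relaxation used in [4], with $b=n-2$. It consists of (2.1), $1\le x(V)\le n-2$ and $1\le y(V)\le n-2$.

**Corollary 5.3.** *If $G$ is a tree, the separation problem for $P(G)$ can be solved in $O(n)$ arithmetic operations, and $R(G)$ has Chvátal rank at most 2.*

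*Proof.* For (5.1), label each vertex by whether it lies in $S$, and let $\rho(e)$ be the end with the larger value of $y$. For (5.2), use the four labels $I$, $J$, neutral and outside $S$. A vertex outside a connected set has at most one neighbor in it. So in both classes the violation is a constant plus a sum of vertex and edge terms, each depending only on the labels involved. Dynamic programming from the leaves maximizes it in linear time. For (5.2), a constant number of states suffices to keep $S$ connected and of size at least 2. The other inequalities are $O(n)$ in number.

For the rank, each of (4.3), (5.1) and (5.2) is violated by at most 1 on $Q(G)$. Let $\Phi$ be the face of $Q(G)$ on which the violation is 1. For (5.1), Proposition 3.1 gives $y=0$ on $\Phi$. So $\Phi$ misses $R(G)$, and (5.1) has rank at most 1.

For (5.2), take $v\in S\setminus J$. Each vertex of $\Phi$ has either $x=0$, or $y=0$ and $x_v=1$. Thus $0<x_v<1$ on $\Phi\cap R(G)$. The same holds for (4.3) with $K=\{v,w\}$: otherwise $x_v=1$ or $x_w=1$, and this forces $y=0$ on $\Phi$. Hence $\Phi\cap R(G)$ has empty Chvátal closure. The closure of a face is the intersection of that face with the closure [6, Chapter 5]. So the first closure of $R(G)$ misses $\Phi$, and the inequality is valid for the second. □

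## 6 The Polytope of a Block Graph

On a tree the two excesses of a two-sided facet are equal. Larger cliques allow other ratios, but only ratios of small integers.

**Theorem 6.1.** *Let $G$ be a block graph without a universal vertex. Then $P(G)$ is defined by (2.1), (4.3), the inequalities (3.1) and their mirror images, and the inequalities (4.2) of the integral balanced weightings of connected sets with $\lambda,\mu\le3n$ and $0<r\le 6n^2$. Every facet has an integer equation whose entries are at most $6n^2$ in absolute value.*

*Proof.* The entries of (2.1), (3.1) and (4.3) are at most $n$ in absolute value. By Theorems 3.2 and 4.2, it suffices to consider a facet (4.2) with $r>0$ and $\alpha+\beta>0$ on $S$. Let $\Sigma^*$ be the system in $(\lambda',\mu',\varphi')$ consisting of (4.4) and of all equations of the forms
$$\varphi_{vK}=\varphi_{vL},\qquad \varphi_{vK}=0,\qquad \varphi_{vK}=\lambda,\qquad \varphi_{vK}=-\mu$$
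that our weighting satisfies.

In the coordinates of Section 4, each equation of Lemma 4.4 at a vertex $v$ contains $\alpha'_v$ with coefficient 1. We claim that the difference of any two of them follows from $\Sigma^*$.

* Suppose $v$ lies in only one block $K$ of $G[S]$. There are two equations only if $(\alpha_v,\beta_v)$ is $(\lambda,\mu)$, $(0,\mu)$ or $(\lambda,0)$. Their difference says that $\varphi'_{vK}$ is $0$, $\lambda'$ or $-\mu'$, respectively.
* Suppose $\alpha_v\ge\lambda$ and $\beta_v\ge\mu$. Then the active sets minimize $g_v$ over all sets. So they differ only in blocks with $\varphi_{vK}=0$.
* Suppose $v$ lies in at least two blocks and $\alpha_v<\lambda$. Then $\varphi_{vK}\ge\lambda-\alpha_v>0$ for all $K\ni v$, and $\beta_v>0$. The active sets are singletons, all with $\varphi_{vK}=\lambda-\alpha_v$. This value is $\lambda$ if $\alpha_v=0$. The case $\beta_v<\mu$ is symmetric.

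This proves the claim. Hence every solution of $\Sigma^*$ extends to a solution of $\Sigma$. By Proposition 4.3, the solutions of $\Sigma^*$ form a line.

Identify the variables linked by equations $\varphi_{vK}=\varphi_{vL}$, and write the rest of $\Sigma^*$ as $M\varphi'=\lambda'c+\mu'd$. The row-column graph of $M$ arises from the block-vertex incidence tree of $G[S]$ by splitting vertices and attaching leaves. So $M$ is totally unimodular. It has at most $2n-2$ columns, and they are independent because $\lambda>0$.

A basis of the rows expresses $\varphi'$ as an integer combination of $\lambda'$ and $\mu'$. Some further row must then give a nontrivial relation $k\lambda'=l\mu'$. That row of $M$ is a combination of the basis rows with multipliers $0,\pm1$. The block rows contribute at most $\sum_K(|K|-1)\le n-1$ to each of $|k|$ and $|l|$, and the other rows at most $2n-1$.

We can therefore scale the weighting so that $\lambda$ and $\mu$ are integers at most $3n$. Then $\varphi$ is integral. There is at least one equation at each $v$, since otherwise $\alpha'_v$ would be free. So $\alpha$ is integral, and so are $\beta$ and $r$. Lemma 2.2(c) gives the bound $6n^2$. □

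**Example.** Let $p\ge q\ge1$ be coprime, and let $G$ be a clique $S$ of size $p+1$ with a leaf attached to each vertex. Choose $T\subseteq S$ with $|T|=q+1$, and let $L$ be the set of leaves attached to $S\setminus T$. The weighting $(q\chi^S,\,p\chi^T,\,pq)$ is balanced, with $(\lambda,\mu)=(q,p)$. Its inequality is
$$q\,x(S)+p\,y(T)-p\,x(L)\le pq.$$
The system $\Sigma$ says that $\alpha'=\lambda'\chi^S$, $\beta'=\mu'\chi^T$ and $r'=p\lambda'=q\mu'$. The pairs $(S\setminus N(w),\{w\})$, for two leaves $w$ attached to $T$, give $(*)$, and their mirror images are tight as well. So the inequality defines a facet. Thus every positive rational ratio of excesses occurs, and $q=p-1$ shows that right hand sides of order $n^2$ are needed.

## 7 Beyond Block Graphs

In a block graph, the equations (iii) reduce to conditions on single vertices. If vertices outside $S$ may be adjacent to part of a clique, these equations can copy a coefficient, and (4.4) can then double it.

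**Theorem 7.1.** *For every $m\ge2$ there is a chordal graph $G$ on $n=7m+2$ vertices, with maximum degree at most 9 and blocks of at most 8 vertices, such that*

*(a) every integer inequality defining a certain facet of $P(G)$ has a coefficient of at least $2^{m-1}$;*

*(b) the Chvátal rank of $R(G)$ is at least $(m-2)/\log_2(2n)$.*

*Proof.* (a) Let $G[S]$ be the chain of cliques $K_i=\{v_{i-1},v_i,h_i,k_i,l_i\}$, $i=1,\dots,m$. For each $i$ add three vertices, with neighborhoods $\{h_i,v_i\}$, $\{h_i,k_i\}$ and $\{h_i,l_i\}$. Finally attach a leaf $w$ to $v_0$. Let $w'$ be the vertex with neighborhood $\{h_m,v_m\}$, and note that $N[w]\cap N[w']=\emptyset$.

Put $s_0=1$ and $s_i=(1-s_{i-1})/2$. Then $s_1=0$, and for $i\ge2$ the denominator of $s_i$ in lowest terms is $2^{i-1}$. Define a weighting by $\lambda=\mu=1$ and
$$\alpha_{v_i}=\alpha_{k_i}=\alpha_{l_i}=s_i,\qquad \alpha_{h_i}=1-s_i,$$
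$$\varphi_{v_iK}=1-s_i\ \ (K\ni v_i),\qquad \varphi_{vK_i}=-\alpha_v\ \ (v=h_i,k_i,l_i).$$
Equation (4.4) holds by the recursion. By (4.5), $\beta$ equals 1 at $v_0$ and $v_m$, equals $2-s_i$ at the other $v_i$, and vanishes elsewhere. All conditions (4.1) hold at equality, and $r\ge\alpha(K_1)-1=1$. The pairs $(S\setminus N(z),\{z\})$ for $z=w,w'$ and their mirror images are tight. So $(*)$ and its mirror image hold.

Take a solution of $\Sigma$, and put $s'_i=\alpha'_{v_i}$. By (iii),
$$\alpha'_{h_i}=\lambda'-s'_i,\qquad \alpha'_{k_i}=\alpha'_{l_i}=s'_i.$$
By (i), $\beta'$ vanishes at these three vertices, so $\varphi'_{vK_i}=\lambda'-\mu'-\alpha'_v$ for each of them. Further, $\varphi'_{v_iK}=\lambda'-s'_i$. For $0<i<m$ this follows from (ii). For $i=0,m$ it follows from $\beta'_{v_i}=\mu'$, which (iii) gives at $w$ and $w'$. Substituting in (4.4) yields
$$s'_{i-1}+2s'_i=\mu'\qquad(i=1,\dots,m).$$
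Finally $s'_0=\lambda'$ by (iii), and $s'_1=0$ by (i). So $\lambda'=\mu'$, and the solution is $\lambda'$ times our weighting.

By Proposition 4.3, (4.2) defines a facet. The coefficients of $x_{v_0}$ and $x_{v_m}$ are $1$ and $s_m$. Any positive factor that makes both integral is a multiple of $2^{m-1}$.

(b) We bound the growth of the violation from one closure to the next, in the spirit of [5]. The Chvátal closure of an integer system in $2n$ variables is obtained by adding cuts that combine at most $2n$ rows with multipliers in $[0,1)$; see [6, Chapter 5]. If no row is violated on $Q(G)$ by more than an integer $e\ge1$, then no such cut is violated by more than $2ne$. For $R(G)$ we may take $e=2$. If the $t$-th closure is $P(G)$, its system contains an integer multiple of the facet in (a), whose excess is at least $2^{m-1}$. Hence $2(2n)^t\ge2^{m-1}$. □## 8 Concluding Remarks

On a tree, the condition that both shores be nonempty produces the edge inequalities (4.3) and the two classes (5.1) and (5.2), and nothing else. On block graphs it also produces facets that weight the shores unequally, of which the exceptional inequality of [4] was the first example. Slightly beyond block graphs, the coefficients can be exponential.

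Our descriptions are complete but not minimal: we have singled out the facets only within the class (5.2). Completeness is also proved only when there is no size bound. The inequalities (4.2) are valid for every graph and every $b$, so they can serve as cutting planes in general. It would be interesting to know how well they perform in a branch-and-cut algorithm such as [9], and which further inequalities are needed for $P(G,b)$ when $G$ is a tree and $b<n-2$.
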